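\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\PP}{\mathscr P}
\newcommand{\de}{\,\mathrm d}
\newcommand{\sfd}{\mathsf d}
\newcommand{\sT}{\mathsf T}
\newcommand{\sR}{\mathsf R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bY}{\mathbf Y}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{Spatially Inhomogeneous Evolutionary Games\\ with Rough Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

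\begin{document}
\maketitle

\begin{abstract}
We study the master equation of Ambrosio, Fornasier, Morandotti, and Savar\'e for players who move in space and revise a mixed strategy by replicator dynamics. It is known to be well posed when the velocity and the payoff are Lipschitz.

We show that no continuity in the strategies is needed, and we determine exactly how much is needed in the positions. Moduli of continuity $\omega_e$ for the velocity and $\omega_J$ for the payoff guarantee well-posedness for all initial data if and only if $\int_0^1(\omega_e(r)+\sqrt{r\omega_J(r)})^{-1}\de r=\infty$. The same condition gives a rate for the mean-field limit that depends neither on the dimension nor on the set of strategies.

For populations dispersed in position and strategy, we prove global existence, uniqueness, and H\"older stability when the interaction kernels are bounded and have half a derivative in $L^2$. This includes discontinuous kernels, and the exponent $1/2$ is optimal for the existence of a flow map. The main tool is a velocity averaging estimate on the infinite dimensional state space.
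\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Games and their payoffs}
Many familiar payoffs are discontinuous. In an auction the highest bid wins, however small the margin. In a spatial game a player often meets only the opponents within a given distance. A dynamical theory of games should therefore say how irregular the rules can be before the initial state stops determining the evolution. Without the space variable the answer is simple: the replicator equation is well posed in total variation for every bounded measurable payoff \cite{OR}. We address the question for players whose strategies also steer their motion.

\subsection{The master equation}
In the model of Ambrosio, Fornasier, Morandotti, and Savar\'e \cite{AFMS}, the pure strategies form a compact metric space $U$. A player is a point $y=(x,\sigma)$ of $C\coloneqq\R^d\times\PP(U)$, and a population is a probability measure $\Lambda$ on $C$. The rules are a velocity $e\colon\R^d\times U\to\R^d$ and a payoff $J\colon(\R^d\times U)^2\to\R$. Write $\langle\sigma,g\rangle=\int_Ug\de\sigma$ and
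\begin{gather*}
a(x,\sigma)\coloneqq\langle\sigma,e(x,\cdot)\rangle,\qquad
\sR(g,\sigma)\coloneqq(g-\langle\sigma,g\rangle)\,\sigma,\\
F_\Lambda(x,u)\coloneqq\int_C\langle\sigma',J(x,u,x',\cdot)\rangle\de\Lambda(x',\sigma').
\end{gather*}
A player in the evolving population $\Sigma_t$ obeys
\begin{equation}\label{ode}
\dot y_t=b_{\Sigma_t}(y_t),\qquad b_\Lambda(x,\sigma)\coloneqq\big(a(x,\sigma),\,\sR(F_\Lambda(x,\cdot),\sigma)\big),
\end{equation}
and the population solves the master equation
\begin{equation}\label{master}
\partial_t\Sigma_t+\operatorname{div}(b_{\Sigma_t}\Sigma_t)=0.
\end{equation}
Existence, uniqueness, and stability for Lipschitz $e$ and $J$ are proved in \cite[Theorems 3.2 and 5.3]{AFMS}.

\subsection{The second order structure}
Take $d=1$, $U=\{-1,1\}$, $e(x,u)=u$, and $\sigma(\{u\})\propto\exp(pu)$. Then \eqref{ode} has the form $\dot x=\tanh p$, $\dot p=f(t,x)$, so the payoff acts as a force. We exploit this in two ways, for an arbitrary set $U$.

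First, a force may be rougher than a velocity field. This leads to a necessary and sufficient condition on the moduli of continuity of $e$ and $J$ (Theorems~\ref{thmA} and \ref{thmAsharp}). For instance, the modulus $r\log^s(1/r)$ is allowed for $J$ exactly when $s\le2$, whereas Osgood's condition requires $s\le1$.

Second, players with different strategies have different velocities. As in kinetic theory, the spatial densities of a dispersed population then gain almost half a derivative. If the interaction kernel supplies another half, $F_{\Sigma_t}$ is Lipschitz on average in time, up to logarithms, and the second order structure absorbs these logarithms. This gives Theorem~\ref{thmB}. The difficulty is that the gain itself requires regularity of $F_{\Sigma_t}$, and that the velocity is only a finite dimensional projection of the state.

\subsection{Comparison with earlier work}
\begin{itemize}
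\item The theory of \cite{AFMS} has been extended to general label dynamics \cite{MS}, to time discretizations \cite{AMS}, to entropic regularizations \cite{BFS,ADMS}, and to diffusing players, with propagation of chaos \cite{BM}. These works include models that we do not consider, but they assume fields that are at least locally Lipschitz. For finite $U$, results on nonlocal continuity equations such as \cite{IS} reach Osgood's condition.

\item For $\omega_e=0$, our criterion is the second order Osgood condition, used for the Vlasov--Poisson system by Miot \cite{Miot} and by Crippa, Inversi, Saffirio, and Stefani \cite{CISS}. Lemma~\ref{osgood} adapts their argument. We add the joint condition on two moduli, its necessity, and the treatment of measurable dependence on infinitely many strategies. The couplings in Section~\ref{sec:all} are those of Dobrushin \cite{Dob} and Sznitman \cite{Sz}.

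\item Velocity averages gain half a derivative for free transport \cite{GLPS}, and a quarter when a bounded force is treated as a source \cite{DL}. Our proof uses a truncated, physical space version of the multiplier of Jabin, Lin, and Tadmor \cite{JLT}; see also \cite{AL}. Comparison with free transport over short times appears in \cite{HK} for Lipschitz forces. The logarithmic weight between positions and strategies in Section~\ref{sec:stab} is in the spirit of \cite{Iac}.

\item Averaging and dispersion have been used for almost everywhere flows of a given $H^{3/4}$ force \cite{CJ}, for local well-posedness of Vlasov--Poisson with data of fractional regularity \cite{JT,Ng}, and for mean-field problems with a smooth mean force \cite{ALF}. Swarming models with sharp interaction regions are treated in \cite{CCHS}. Theorem~\ref{thmB} is nonlinear and global in time, asks for no derivative of the datum, and gives a flow defined everywhere. We know of no earlier result of this kind for \eqref{master}, even for finite $U$.
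\end{itemize}

\section{Measure theoretic preliminaries}

\subsection{Notation and distances}
We fix $T>0$. The space $\PP(U)$ carries the weak topology, and measurability on $C$ refers to the product topology. The set $\PP_1(C)$ consists of the probability measures with $\int|x|\de\Lambda<\infty$, and convergence in it means weak convergence together with convergence of this moment.

We denote by $\sfd$ either the distance of $U$, scaled so that $\sfd\le1$, or the discrete distance, equal to $1$ off the diagonal. For a signed measure $\nu$ of total mass zero, set
\[
\|\nu\|_\sfd\coloneqq\sup\{\langle\nu,\varphi\rangle:\ \varphi\text{ Borel and $1$-Lipschitz for }\sfd\}.
\]
With $\|\nu\|_\TV=|\nu|(U)$, we have $\|\nu\|_\sfd\le\frac12\|\nu\|_\TV$, and equality holds for the discrete distance. On $C$ we use
\[
\|y-y'\|_\sfd\coloneqq|x-x'|+\|\sigma-\sigma'\|_\sfd,\qquad \|y-y'\|\coloneqq|x-x'|+\|\sigma-\sigma'\|_\TV .
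\]
Both are lower semicontinuous, hence Borel. We let $W_\sfd(\Lambda,\Lambda')$ be the infimum of $\int\|y-y'\|_\sfd\de\Pi$ over the couplings $\Pi$ of $\Lambda$ and $\Lambda'$, and $W_\infty(\Lambda,\Lambda')$ the infimum of the $\Pi$-essential supremum of $\|y-y'\|$.

As in \cite{AFMS}, we regard $C$ as a closed subset of a separable Banach space $Y$, the product of $\R^d$ with the closed span of $\PP(U)$ in the dual of $\mathrm{Lip}(U)$. We quote the superposition principle.

\begin{theorem}[{\cite[Theorem 5.2]{AFMS}}]\label{super}
Let $Y$ be a separable Banach space and let $b\colon(0,T)\times Y\to Y$ be Borel. Let $\Sigma_t\in\PP(Y)$ be a continuous curve with $\int_0^T\!\int\|b_t\|_Y\de\Sigma_t\de t<\infty$, solving $\partial_t\Sigma_t+\operatorname{div}(b_t\Sigma_t)=0$ against cylindrical $\mathrm C^1_b$ functions. Then some probability measure on $\mathrm C([0,T];Y)$, concentrated on absolutely continuous solutions of $\dot y=b_t(y)$, has time marginals $\Sigma_t$.
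\end{theorem}

\subsection{Replicator curves in the space of measures}
For a bounded Borel function $g$ on $U$, let $\sT_g\sigma\coloneqq\exp(g)\sigma/\langle\sigma,\exp(g)\rangle$. Then $\sT_g\sT_{g'}=\sT_{g+g'}$ and
\begin{equation}\label{tilt}
\exp(-2\|g\|_\infty)\,\sigma\le\sT_g\sigma\le\exp(2\|g\|_\infty)\,\sigma .
\end{equation}
Differential equations for measures are meant in integral form, tested against Lipschitz or, equivalently, bounded Borel functions.

\begin{lemma}\label{rep}
\textup{(i)} If $g,g'$ are bounded Borel functions and $g'$ is $M$-Lipschitz for $\sfd$, then for every $z\in\R$
\[
\|\sR(g,\sigma)-\sR(g',\sigma')\|_\sfd\le2M\|\sigma-\sigma'\|_\sfd+\int_U|g-g'-z|\de\sigma .
\]
\textup{(ii)} If $(t,u)\mapsto g_t(u)$ is bounded and Borel, the only solution of $\dot\sigma_t=\sR(g_t,\sigma_t)$ in $\PP(U)$ starting at $\sigma_0$ is $\sigma_t=\sT_{\int_0^tg_s\de s}\,\sigma_0$. Moreover $\|\dot\sigma_t\|_\TV\le\sup g_t-\inf g_t$.
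\end{lemma}
\begin{proof}
Let $\varphi$ be $1$-Lipschitz for $\sfd$. Then $\langle\sR(g',\sigma),\varphi\rangle$ is the integral against $\sigma\otimes\sigma$ of $\frac12(\varphi(u)-\varphi(\tilde u))(g'(u)-g'(\tilde u))$, which is $M$-Lipschitz in each variable. So it changes by at most $2M\|\sigma-\sigma'\|_\sfd$ when $\sigma$ is replaced by $\sigma'$. Also
\[
\langle\sR(g-g',\sigma),\varphi\rangle=\int_U(g-g'-z)(\varphi-\langle\sigma,\varphi\rangle)\de\sigma,
\]
and $|\varphi-\langle\sigma,\varphi\rangle|\le1$. This proves (i). In (ii), differentiation shows that the formula gives a solution, and the bound is immediate. Uniqueness follows from (i) with the discrete distance and Gronwall's inequality.
\end{proof}

\section{The distributed players system}

\subsection{Eulerian and Lagrangian solutions}
In both settings considered below, $b_{\Sigma_t}(y)$ is a Borel function of $(t,y)$ with values in $Y$, and it has at most linear growth in $x$.

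\begin{definition}
Let $\Sigma\in\mathrm C([0,T];\PP_1(C))$. A characteristic of $\Sigma$ is a continuous curve $y\colon[0,T]\to C$ solving \eqref{ode} in integral form. We call $\Sigma$ an Eulerian solution if \eqref{master} holds weakly against $\mathrm C^1_b([0,T]\times Y)$. We call it a Lagrangian solution if exactly one characteristic $\bY_\Sigma(\cdot,y)$ starts at each $y\in C$, the map $\bY_\Sigma$ is Borel, and $\Sigma_t=\bY_\Sigma(t,\cdot)_\#\Sigma_0$.
\end{definition}

Lagrangian solutions are Eulerian, by the chain rule. By Theorem~\ref{super}, applied to the field extended by zero outside $C$, every Eulerian solution is represented by a \emph{random characteristic}, whose law at each time $t$ is $\Sigma_t$.

\subsection{Arbitrary populations}
A \emph{modulus} is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$. Let $\omega_e$ and $\omega_J\not\equiv0$ be moduli, and let $M\ge1$. We consider Borel functions $e$ and $J$ with
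\begin{equation}\label{H}
\begin{aligned}
|e(x,u)-e(\tilde x,\tilde u)|&\le\omega_e(|x-\tilde x|)+M\sfd(u,\tilde u),\\
|J(x,u,x',u')-J(\tilde x,\tilde u,\tilde x',\tilde u')|&\le\omega_J(|x-\tilde x|)+\omega_J(|x'-\tilde x'|)+M\sfd(u,\tilde u)+M\sfd(u',\tilde u').
\end{aligned}
\end{equation}
For the discrete distance, this only asks for bounded oscillation in the strategies. Our criterion is
\begin{equation}\label{O}
\int_0^1\frac{\de r}{\omega_e(r)+\sqrt{r\,\omega_J(r)}}=\infty .
\end{equation}
Put $\Omega(r)\coloneqq r+\omega_e(r)+\sqrt{r\omega_J(r)}$ and $c_*\coloneqq3M\exp(3MT)$. Define $S(0)=0$ and
\[
S(\eps)\coloneqq c_*\Omega(r_\eps),\qquad\text{where}\quad\int_\eps^{r_\eps}\frac{\de r}{\Omega(r)}=c_*T .
\]
The number $r_\eps$ exists because $\Omega$ has linear growth. Since $\omega_J(r)\ge\omega_J(1)r$ on $[0,1]$, condition \eqref{O} gives $\int_0^1\Omega^{-1}\de r=\infty$. Hence $S$ is increasing and continuous on $[0,\infty)$.

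\begin{theorem}\label{thmA}
Assume \eqref{H} and \eqref{O}.
\begin{enumerate}
\item[\textup{(i)}] Exactly one Eulerian solution $\Sigma$ starts from each $\bar\Sigma\in\PP_1(C)$, and it is Lagrangian. Along each characteristic, $\sigma_t$ is $\mathrm C^1$ in total variation, with speed at most the oscillation of $J$ in $u$.
\item[\textup{(ii)}] Any two solutions satisfy $W_\sfd(\Sigma^1_t,\Sigma^2_t)\le S\big(W_\sfd(\Sigma^1_0,\Sigma^2_0)\big)$ on $[0,T]$. If the moduli are linear, $S(\eps)$ can be replaced by $\exp(Lt)\eps$, with $L$ independent of $T$.
\item[\textup{(iii)}] Let $\bar y_1,\dots,\bar y_N$ be independent with law $\bar\Sigma$. The $N$-player system $\dot y_i=b_{\Sigma^N_t}(y_i)$, with $\Sigma_t^N=\frac1N\sum_j\delta_{y_j(t)}$ and $y_i(0)=\bar y_i$, has a unique solution, and
\[
\E\sup_{t\le T}\|y_i(t)-\bY_\Sigma(t,\bar y_i)\|_\sfd\le S\big(2MT/\sqrt N\big).
\]
\end{enumerate}
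\end{theorem}

Linear moduli and the distance of $U$ give \cite[Theorem 3.2]{AFMS}, with an equivalent distance on $\PP_1(C)$. For linear moduli the rate in (iii) is $O(N^{-1/2})$.

\begin{theorem}\label{thmAsharp}
Suppose that \eqref{O} fails. For every $d$ and $T$, with $U=\{-1,1\}$, there are $e$ and $J$ satisfying \eqref{H} for which two distinct Eulerian solutions start from the same Dirac mass.
\end{theorem}

These theorems are proved in Section~\ref{sec:all} and Appendix~\ref{app:ex}, respectively.

\subsection{Dispersed populations}
We now replace \eqref{H} by
\begin{equation}\label{K}
\begin{gathered}
e(x,u)=e(u),\qquad J(x,u,x',u')=\sum_{j=1}^mK_j(x-x')A_j(u,u'),\\
e,\ A_j,\ K_j\ \text{bounded and Borel},\qquad \|K_j\|_{L^2}+\sup_{z\ne0}\frac{\|K_j(\cdot+z)-K_j\|_{L^2}}{|z|^{1/2}}<\infty .
\end{gathered}
\end{equation}
The kernels may be compactly supported $\mathrm C^{0,1/2}$ functions. They may also be bounded functions in $BV(\R^d)$, such as the indicator of a ball.

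There is no Lebesgue measure on $\PP(U)$ in general, and we use the following substitute. We write $\Cov_\sigma$ for the covariance matrix of $e$ under $\sigma$.

\begin{definition}
A probability measure $\gamma$ on $\PP(U)$ is a reference measure if there is $\kappa$ such that
\begin{equation}\label{ref}
(\sT_g)_\#\gamma\le\exp\Big(\kappa|\theta|+\kappa\sum_j\|\nu_j\|_\TV\Big)\gamma
\quad\text{whenever}\quad g=\theta\cdot e+\sum_j\int_UA_j(\cdot,u')\de\nu_j(u'),
\end{equation}
with $\theta\in\R^d$ and signed measures $\nu_j$. Given $\gamma$, a measure $\Lambda\in\PP_1(C)$ is $D$-dispersed if
\[
\Lambda\le D\,\mathscr L^d\otimes\gamma\qquad\text{and}\qquad\Cov_\sigma\ge D^{-1}\mathrm{Id}\quad\text{for $\Lambda$-a.e.\ }(x,\sigma).
\]
A solution is dispersed if, for some $D$, every $\Sigma_t$ is $D$-dispersed.
\end{definition}

\begin{remark}[Examples]
Let $\varphi_n$ be Borel functions on $U$, including the components of $e$, with $\sum_n\|\varphi_n\|_\infty<\infty$. Suppose that $A_j(u,u')=\sum_n\varphi_n(u)\psi_{jn}(u')$, with Borel $\psi_{jn}$ and $\sup_{u'}\sum_n|\psi_{jn}(u')|<\infty$. Fix $\sigma_*\in\PP(U)$, and let $Z_n$ be independent with density $\frac12\exp(-|z|)$. The law of $\sT_{\sum Z_n\varphi_n}\sigma_*$ is a reference measure, because a shift by $(z_n)$ multiplies the law of $(Z_n)$ by at most $\exp(\sum|z_n|)$.

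By Fourier expansion, this covers smooth $A_j$ on a cube. It also covers every game with finite $U$. In that case, if $e(U)$ lies in no affine hyperplane, we may take as a dispersed datum any bounded probability density with compact support in the product of $\R^d$ and the open simplex.
\end{remark}

\begin{theorem}\label{thmB}
Assume \eqref{K} and let $\gamma$ be a reference measure. Exactly one dispersed Eulerian solution starts from each $D$-dispersed datum, and it is Lagrangian.

Moreover, there are $c,\beta>0$, depending only on $d,m,T,D,\kappa$ and the bounds in \eqref{K}, with the following property. If two $D$-dispersed data satisfy $W_\infty(\Sigma^1_0,\Sigma^2_0)\le\eps\le1$, and $\|y^1-y^2\|\le\eps$, then
\begin{equation}\label{holder}
W_\infty(\Sigma^1_t,\Sigma^2_t)+\|\bY_{\Sigma^1}(t,y^1)-\bY_{\Sigma^2}(t,y^2)\|\le c\,\eps^\beta\qquad\text{for all }t\in[0,T].
\end{equation}
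\end{theorem}

\begin{theorem}\label{thmBsharp}
Let $d=2$ and $0<\alpha<1/2$. There are a finite set $U$, a velocity $e(u)$, a payoff $K(x-x')A(u,u')$ with $K\in\mathrm C^{0,\alpha}_c(\R^2)$, and a reference measure for which some dispersed Eulerian solution is not Lagrangian. Several of its characteristics start at one point, and no selection of characteristics depends continuously on the initial point.
\end{theorem}

The proofs are in Section~\ref{sec:disp} and Appendix~\ref{app:ex}. Theorem~\ref{thmBsharp} concerns the flow map. We do not know whether the dispersed solution itself can fail to be unique below the exponent $1/2$. Some dispersion is necessary in Theorem~\ref{thmB}, by Remark~\ref{needdisp}.

\section{Existence and uniqueness for arbitrary populations}\label{sec:all}
In this section we assume \eqref{H} and \eqref{O} and prove Theorem~\ref{thmA}. Note that \eqref{H} remains true if $\sfd$ is replaced by the discrete distance.

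\subsection{Stability estimates}

\begin{lemma}\label{osgood}
Let $\eps\ge0$, and let $\xi,\delta\colon[0,T]\to[0,\infty)$ be bounded Borel functions with
\begin{equation}\label{system}
\xi(t)\le\eps+\int_0^t\big(\omega_e(\xi)+M\delta\big)\de s,\qquad
\delta(t)\le\eps+\int_0^t\big(2\omega_J(\xi)+3M\delta\big)\de s .
\end{equation}
Then $\xi+\delta\le S(\eps)$.
\end{lemma}
\begin{proof}
By continuity of $S$ we may assume $\eps>0$. Set
\[
q(t)=\eps+\int_0^t\omega_J(\xi)\de s,\qquad r(t)=\eps+\int_0^t\big(\omega_e(\xi)+c_*q\big)\de s .
\]
Gronwall's inequality gives $\delta\le2\exp(3MT)q$, and so $\xi\le r$. Since $\dot r\ge2q$, we have $(q^2)'\le\omega_J(r)\dot r$. Thus $q^2\le\eps^2+r\omega_J(r)$ and $q\le r+\sqrt{r\omega_J(r)}$. It follows that $\dot r\le c_*\Omega(r)$, so $r\le r_\eps$. Finally $\xi+\delta\le r+2\exp(3MT)q\le c_*\Omega(r_\eps)$.
\end{proof}

Each $F_\Lambda(x,\cdot)$ is $M$-Lipschitz for $\sfd$. Suppose that, under some coupling of $\Lambda$ and $\Lambda'$, the mean distance of the positions is $\bar\xi$ and the mean $\|\cdot\|_\sfd$-distance of the strategies is $\bar\delta$. Then \eqref{H} and Jensen's inequality give
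\begin{equation}\label{struct}
\begin{aligned}
|a(x,\sigma)-a(x',\sigma')|&\le\omega_e(|x-x'|)+M\|\sigma-\sigma'\|_\sfd,\\
\sup_u|F_\Lambda(x,u)-F_{\Lambda'}(x',u)|&\le\omega_J(|x-x'|)+\omega_J(\bar\xi)+M\bar\delta .
\end{aligned}
\end{equation}
By \eqref{struct} and Lemma~\ref{rep}(i), the distances between two characteristics of one curve $\Sigma$, starting at the same point, satisfy \eqref{system} with $\eps=0$. Hence these characteristics coincide.

Now let $\Sigma^1,\Sigma^2$ be Eulerian solutions. Glue random characteristics $y^1,y^2$ representing them along any coupling of the initial data, and set
\begin{equation}\label{means}
\xi(t)=\E\sup_{s\le t}|x^1_s-x^2_s|,\qquad\delta(t)=\E\sup_{s\le t}\|\sigma^1_s-\sigma^2_s\|_\sfd .
\end{equation}
These functions are bounded because $a$ has linear growth. By \eqref{struct}, Lemma~\ref{rep}(i), and Jensen's inequality, they satisfy the two inequalities \eqref{system} with $\xi(0)$ and $\delta(0)$, respectively, in place of $\eps$. Lemma~\ref{osgood} gives (ii), and in particular the uniqueness of Eulerian solutions. For linear moduli, add the two inequalities and apply Gronwall's inequality.

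\subsection{Existence by an alternating scheme}
We update first the strategy and then the position, as in \cite[Section 1.5]{AFMS} and \cite{AMS}. Let $t_k=kT/n$. For $y=(x,\sigma)\in C$, set $y^n_0=y$ and, for $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{scheme}
\sigma^n_t=\sT_{(t-t_k)g}\,\sigma^n_{t_k}\quad\text{with } g=F_{\Sigma^n_{t_k}}(x^n_{t_k},\cdot),\qquad
x^n_t=x^n_{t_k}+(t-t_k)\,a(x^n_{t_k},\sigma^n_{t_{k+1}}).
\end{equation}
Here $\Sigma^n_t$ is the image of $\bar\Sigma$ under the Borel map $y\mapsto y^n_t$. Uniformly in $n$, we have $|x^n_t|+|\dot x^n_t|\le c(1+|x|)$ and $\|\dot\sigma^n_t\|_\TV\le M$. By \eqref{struct} and Lemma~\ref{rep}(i), used with the discrete distance,
\[
\|\dot y^n_t-b_{\Sigma^n_t}(y^n_t)\|\le\eps_n(y),\qquad\text{where $\eps_n\to0$ pointwise and in $L^1(\bar\Sigma)$.}
\]
The quantities \eqref{means} for $y^n$ and $y^{n'}$ therefore satisfy \eqref{system} with $\eps=T\int(\eps_n+\eps_{n'})\de\bar\Sigma$. Hence
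\[
\Delta_{n,n'}\coloneqq\int_C\sup_t\|y^n_t-y^{n'}_t\|\de\bar\Sigma\to0\qquad\text{as }n,n'\to\infty.
\]
For a fixed $y$, the distances between $y^n$ and $y^{n'}$ satisfy \eqref{system} with
\[
\eps=T\big(\eps_n(y)+\eps_{n'}(y)+\omega_J(\Delta_{n,n'})+M\Delta_{n,n'}\big).
\]
So for every $y$ the curves $y^n$ converge in $\|\cdot\|$, uniformly in time, to a limit $\bY(\cdot,y)$. The map $\bY$ is Borel, and the convergence also holds in $\bar\Sigma$-mean by Fatou's lemma. The curve $\Sigma_t\coloneqq\bY(t,\cdot)_\#\bar\Sigma$ is continuous in $\PP_1(C)$, and \eqref{struct} shows that each $\bY(\cdot,y)$ is a characteristic of it. Thus $\Sigma$ is a Lagrangian solution.

By \eqref{struct} again, $t\mapsto F_{\Sigma_t}(x_t,\cdot)$ is continuous in the supremum norm along each characteristic. Lemma~\ref{rep} then gives the remaining assertions of (i).

\subsection{The mean-field limit}
The empirical measure of a solution of the $N$-player system is an Eulerian solution, and the players are characteristics of it. So (i), applied to the empirical datum, gives existence and uniqueness. The scheme \eqref{scheme} shows that the solution is a Borel function of the data.

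Let $(\tilde x_i,\tilde\sigma_i)=\bY_\Sigma(t,\bar y_i)$, and let $\tilde\Sigma^N_t$ be the empirical measure of these independent players. Set
\[
Z(u)\coloneqq F_{\Sigma_t}(\tilde x_i,u)-F_{\tilde\Sigma^N_t}(\tilde x_i,u),
\]
and fix $u_0\in U$. The difference $Z(u)-Z(u_0)$ is an average of $N$ terms bounded by $2M$. Given $\bar y_i$, the $i$-th term is constant, and the others are independent and centered. Its conditional second moment is therefore at most $4M^2/N$. Since $\tilde\sigma_i$ is a function of $\bar y_i$,
\[
\E\int_U|Z(u)-Z(u_0)|\de\tilde\sigma_i(u)\le2M/\sqrt N .
\]
Apply Lemma~\ref{rep}(i) with $\sigma=\tilde\sigma_i$ and $z=Z(u_0)$, and bound $F_{\tilde\Sigma^N_t}(\tilde x_i,\cdot)-F_{\Sigma^N_t}(x_i,\cdot)$ by \eqref{struct}. By exchangeability, the quantities \eqref{means} for the two $i$-th players satisfy \eqref{system} with $\eps=2MT/\sqrt N$. This proves (iii) and completes the proof of Theorem~\ref{thmA}.\qed

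\section{Existence and uniqueness for dispersed populations}\label{sec:disp}
We assume \eqref{K} and fix a reference measure $\gamma$. Let $\Sigma$ be an Eulerian solution such that every $\Sigma_t$ is $D$-dispersed, and write $F_t=F_{\Sigma_t}$. Constants $c$ depend only on the quantities listed in Theorem~\ref{thmB}. All time intervals are closed and lie in $[0,T]$.

Represent $\Sigma$ by a random characteristic $(x_t,\sigma_t)$ on any standard Borel probability space $(\Xi,\Pb)$, and let $v_t=\langle\sigma_t,e\rangle=\dot x_t$. A \emph{weight} on an interval $I$ is a real process $h$ on $\Xi$ with absolutely continuous paths. We set
\[
\|h\|_I\coloneqq\operatorname*{ess\,sup}_\Xi\Big(\sup_I|h_t|+\int_I|\dot h_t|\de t\Big),\qquad
\hat\rho_t[h](\zeta)\coloneqq\E\big[h_t\exp(-i\zeta\cdot x_t)\big].
\]
Thus $\hat\rho_t[h]$ is the Fourier transform of the measure $\rho_t[h]=(x_t)_\#(h_t\Pb)$. The law of $x_t$ has density at most $D$, so
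\begin{equation}\label{L2}
\|\rho_t[h]\|_{L^2}\le\sqrt D\,\operatorname{ess\,sup}|h_t| .
\end{equation}
Moreover
\begin{equation}\label{conv}
F_t(\cdot,u)=\sum_jK_j*\rho_t[h^{j,u}],\qquad h^{j,u}_t\coloneqq\langle\sigma_t,A_j(u,\cdot)\rangle,\qquad\|h^{j,u}\|_I\le c .
\end{equation}
In particular, $F_t(\cdot,u)$ is bounded in $\mathrm C^{0,1/2}$, uniformly in $t$ and $u$.

\subsection{Almost free motion over short times}
Define
\[
\mu_t(\ell,u)\coloneqq\sup_{|x-x'|\le\ell}|F_t(x,u)-F_t(x',u)|,\qquad
\Gamma(\ell,\tau)\coloneqq\frac\tau\ell\,\sup_{|I|\le\tau}\,\sup_{u\in U}\int_I\mu_t(\ell,u)\de t .
\]
As a function of $\tau$, $\Gamma$ is continuous, nondecreasing, and zero at $0$. Since $\mu$ is nondecreasing and subadditive in $\ell$,
\begin{equation}\label{scal}
\Gamma(2\ell,\tau)\le\Gamma(\ell,\tau),\qquad\Gamma(\ell/2,\tau/2)\le\Gamma(\ell,\tau).
\end{equation}
We call $(\ell,\tau)$ \emph{free} if $\tau\le\lambda_0$ and $\Gamma(\ell,\tau)\le\lambda_0$, where $\lambda_0\in(0,1]$ is fixed in the next lemma.

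Let $(\ell,\tau)$ be free and let $I=[s,s']$ have length at most $\tau$. For two characteristics $y,y'$ of $\Sigma$, write
\[
\xi=x-x',\qquad w=v-v',\qquad\delta=\|\sigma-\sigma'\|_\TV,\qquad\bar\mu_t=\int_U\mu_t(\ell,u)\de\sigma_s(u).
\]
Note that $\bar\mu$ depends only on $y$. By \eqref{tilt} and Lemma~\ref{rep}(ii), we have $\sigma_t\le c\,\sigma_s$. Lemma~\ref{rep}(i) then gives, on $I$,
\begin{equation}\label{pair}
|\dot w_t|+\|\dot\sigma_t-\dot\sigma_t'\|_\TV\le c\,\delta_t+c\Big(1+\frac{|\xi_t|}\ell\Big)\bar\mu_t,\qquad\text{with}\quad\int_I\bar\mu_t\de t\le\lambda_0\frac\ell\tau .
\end{equation}
We denote by $B$ the closed unit ball of $\R^d$.

\begin{lemma}\label{free}
There is a constant $\lambda_0$ such that the following holds whenever $t\in I$ and $|\xi_t|\le2\ell$.
\begin{enumerate}
\item[\textup{(i)}] If $\sigma_s=\sigma_s'$, then $|\xi_s|\le c\ell$.
\item[\textup{(ii)}] Suppose that $\sigma_s=\sT_{\theta\cdot e}\varsigma$ and $\sigma'_s=\sT_{\theta'\cdot e}\varsigma$, with $\varsigma\in\PP(U)$ and $\theta,\theta'\in B$, and that $\Cov_{\sigma_s}\ge D^{-1}\mathrm{Id}$. Then $|\theta-\theta'|+\delta_t\le c(|w_t|+\ell/\tau)$.
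\end{enumerate}
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\lambda_0$. Let $V=\int_I\|\dot\sigma-\dot\sigma'\|_\TV$. On $I$ we have $\delta\le\delta_s+V$ and $|\xi|\le2\ell+c\tau(\delta_s+V)$. Integrating \eqref{pair} gives $V\le c\lambda_0(\delta_s+V+\ell/\tau)$. For small $\lambda_0$ this yields
\[
V\le c\lambda_0(\delta_s+\ell/\tau),
\]
and (i) follows.

For (ii), the Jacobian of $\vartheta\mapsto\langle\sT_{\vartheta\cdot e}\varsigma,e\rangle$ is $\Cov_{\sT_{\vartheta\cdot e}\varsigma}$. The variance of a function $g$ is $\min_z\int(g-z)^2\de\sigma$, so \eqref{tilt} shows that this matrix is at least $c^{-1}\mathrm{Id}$ for all $\vartheta\in B$. Hence $|\theta-\theta'|\le c|w_s|$. Also $\delta_s\le c|\theta-\theta'|$, by Lemma~\ref{rep}(ii). Therefore
\[
|\theta-\theta'|\le c|w_t|+cV\le c|w_t|+c\lambda_0\big(|\theta-\theta'|+\ell/\tau\big).
\]
For small $\lambda_0$ this bounds $|\theta-\theta'|$, and then $\delta_t\le\delta_s+V$, as claimed.
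\end{proof}

\subsection{Velocity averaging}
Let $\mathcal A_0=\{|\zeta|<2\}$, and $\mathcal A_k=\{2^k\le|\zeta|<2^{k+1}\}$ for $k\ge1$.

\begin{proposition}\label{avg}
If $(2^{-k},\tau)$ is free, $|I|\le\tau$, and $\|h\|_I\le1$, then
\[
\int_I\int_{\mathcal A_k}|\hat\rho_t[h]|^2\de\zeta\de t\le c\,(k+1)\,2^{-k}.
\]
\end{proposition}
\begin{proof}
Put $\ell=2^{-k}$, $R=\tau/\ell\le2^k$, and $I=[s,s']$. If $R\le2$, the claim follows from \eqref{L2}. So we assume $R>2$.

\emph{Step 1: decomposition into families with $2d$ parameters.}
Let $\de\theta$ be normalized Lebesgue measure on $B$. Apply \eqref{ref} to $g=-\theta\cdot e$ and push forward by $\sT_{\theta\cdot e}$. This gives $\gamma\le\exp(\kappa)(\sT_{\theta\cdot e})_\#\gamma$ for $\theta\in B$. Hence $\Sigma_s$ has a Borel density $f\le c$ with respect to $\mathscr L^d\otimes\int_B(\sT_{\theta\cdot e})_\#\gamma\de\theta$. Let $\Pb_y$ be the conditional probability given $y_s=y$, and define
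\[
\Pb^\varsigma\coloneqq\int_B\int_{\R^d}f(z,\sT_{\theta\cdot e}\varsigma)\,\Pb_{(z,\sT_{\theta\cdot e}\varsigma)}\de z\de\theta,
\qquad\text{so that}\qquad\Pb=\int\Pb^\varsigma\de\gamma(\varsigma).
\]
For $\gamma$-a.e.\ $\varsigma$ the measure $\Pb^\varsigma$ is finite, and the bounds on $h$ and on $\Cov_{\sigma_s}$ hold $\Pb^\varsigma$-a.e. Fix such a $\varsigma$, and define $\rho^\varsigma_t$ as $\rho_t[h]$ with $\Pb^\varsigma$ in place of $\Pb$. By Jensen's inequality in $\varsigma$, it suffices to prove
\begin{equation}\label{leaf}
\int_I\int_{\mathcal A_k}|\hat\rho^\varsigma_t|^2\de\zeta\de t\le c\,\ell\,(\log R)\,\Pb^\varsigma(\Xi).
\end{equation}
Below, $\iint$ denotes integration against $\Pb^\varsigma\otimes\Pb^\varsigma$, and primes refer to the second outcome.

\emph{Step 2: counting encounters.}
Fix the first outcome outside a null set, a time $t\in I$, and $r\ge1/R$. Consider the second outcomes for which $|\xi_t|\le\ell$ and $|w_t|\le r$. By Lemma~\ref{free}(ii), their parameters $\theta'$ lie in a ball of radius $cr$. Any two of them are within $2\ell$ of each other at time $t$. So for each $\theta'$, by Lemma~\ref{free}(i), their positions at time $s$ lie in a set of diameter at most $c\ell$. Since $f\le c$, these outcomes have $\Pb^\varsigma$-measure at most $c\,\ell^dr^d$. Velocities are bounded, so summing over dyadic values of $r$ gives
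\begin{equation}\label{count}
\int\mathcal N_t\de\Pb^\varsigma\le c\log R,\qquad
\mathcal N_t\coloneqq\ell^{-d}\,\mathbf 1_{\{|\xi_t|\le\ell\}}\,(|w_t|+1/R)^{-d}.
\end{equation}
By symmetry, the integral may be taken in either outcome, with the other fixed.

\emph{Step 3: the multiplier.}
Let $\Theta$, $\Psi$, and $g_r$ be as in Lemma~\ref{kernel}. Set $p_t=h_t\exp(|v_t|^2/2)$. Since $v$ is uniformly bounded and Lipschitz in time, $\|p\|_I\le c$. We have $pp'g_1(w)=hh'\exp(v\cdot v')$. Expand the exponential as $\sum_\alpha v^\alpha(v')^\alpha/\alpha!$. Since $\hat\Psi\ge0$, each term contributes a nonnegative amount to $\iint pp'\Psi(\xi)g_1(w)$. Keeping only $\alpha=0$, and then applying Lemma~\ref{kernel}(ii), we obtain
\begin{equation}\label{pos}
\frac1c\int_{\mathcal A_k}|\hat\rho^\varsigma_t|^2\de\zeta\le\iint pp'\,\Psi(\xi)g_1(w)
\le\iint pp'\Big(w\cdot\nabla_\xi\Theta(\xi,w)+\frac1R\Psi(\xi)g_R(w)\Big).
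\end{equation}
Along a pair of characteristics, $w\cdot\nabla_\xi\Theta=\frac{\mathrm d}{\mathrm dt}\Theta(\xi_t,w_t)-\dot w\cdot\nabla_w\Theta$. When $|\xi_t|\le\ell$, Lemma~\ref{free}(ii) and \eqref{pair} give $|\dot w_t|\le c(|w_t|+1/R)+c\bar\mu_t$. Hence, by Lemma~\ref{kernel}(iii),
\[
|\Theta|\le c\ell\mathcal N_t,\qquad|\dot w\cdot\nabla_w\Theta|\le c\ell(1+R\bar\mu_t)\mathcal N_t,\qquad
\frac1R|\Psi|g_R\le c\frac\ell\tau\mathcal N_t .
\]
Integrate \eqref{pos} over $I$, and integrate the total derivative by parts. The left side of \eqref{leaf} is then at most
\[
c\ell\iint\Big(\mathcal N_s+\mathcal N_{s'}+\int_I\Big(\frac1\tau+R\bar\mu_t+|\dot p_t|+|\dot p'_t|\Big)\mathcal N_t\de t\Big).
\]
Each of the four coefficients depends on at most one outcome and has integral at most $c$ over $I$. For $R\bar\mu$ this is the second inequality in \eqref{pair}. Integrating first in the other outcome and using \eqref{count}, we obtain \eqref{leaf}.
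\end{proof}

We now use this estimate to show that the free times are long. Set
\[
G_k[h]\coloneqq\sum_j\int_I\int_{\mathcal A_k}|\hat K_j|\,|\hat\rho_t[h]|\de\zeta\de t .
\]

\begin{corollary}\label{boot}
There is a constant $\lambda_1>0$ such that, for all $n\ge1$, all $|I|\le\tau\le\lambda_1/n$, and all weights $h$,
\begin{equation}\label{sum}
\sum_{k\ge0}\min\{1,2^{k-n}\}\,G_k[h]\le c\,\tau^{1/2}n^{3/2}\,2^{-n}\,\|h\|_I .
\end{equation}
\end{corollary}
\begin{proof}
Apply Plancherel's theorem to the translations by $2^{-k}$ along the coordinate axes. By \eqref{K}, this gives $\|\hat K_j\|_{L^2(\mathcal A_k)}\le c2^{-k/2}$.

Suppose first that $(2^{-n},\tau)$ is free, $|I|\le\tau$, and $\|h\|_I\le1$. By \eqref{scal}, the pair $(2^{-k},2^{-(k-n)_+}\tau)$ is free for every $k$. Divide $I$ into $2^{(k-n)_+}$ equal parts and apply Proposition~\ref{avg} to each. The Cauchy--Schwarz inequality gives
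\[
G_k[h]\le c\,\tau^{1/2}(k+1)^{1/2}\,2^{-k}\,2^{(k-n)_+/2}.
\]
Summing over $k$ proves \eqref{sum} for free pairs.

By \eqref{conv} and Fourier inversion, $\int_I\mu_t(2^{-n},u)\de t\le c\sum_{j,k}\min\{1,2^{k-n}\}G_k[h^{j,u}]$. So there is a constant $c_1$ such that
\begin{equation}\label{self}
(2^{-n},\tau)\text{ free}\quad\Longrightarrow\quad\Gamma(2^{-n},\tau)\le c_1(n\tau)^{3/2}.
\end{equation}
Choose $\lambda_1\le\lambda_0$ with $c_1\lambda_1^{3/2}<\lambda_0$. If $\Gamma(2^{-n},\lambda_1/n)>\lambda_0$, then by continuity $\Gamma(2^{-n},\tau)=\lambda_0$ for some $\tau<\lambda_1/n$. This contradicts \eqref{self}. Hence $(2^{-n},\tau)$ is free for all $\tau\le\lambda_1/n$.
\end{proof}

\subsection{Stability}\label{sec:stab}
We allow two different families of kernels, so that the same estimate also gives existence.

\begin{proposition}\label{stab}
Let $N\ge1$. For $i=1,2$, let $\Sigma^i$ be an Eulerian solution, $D$-dispersed at all times, for kernels $K^i_j$ and the same $e$, $A_j$, $\gamma$. Suppose that \eqref{K} holds with common bounds, that $\hat K^1_j=\hat K^2_j$ on $\{|\zeta|<2^{N+1}\}$, and that $W_\infty(\Sigma_0^1,\Sigma_0^2)<2^{-N-1}$. Then any characteristics $y^i$ of $\Sigma^i$ with $\|y^1_0-y^2_0\|\le2^{-N-1}$ satisfy
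\[
\sup_{t\le T}\|y^1_t-y^2_t\|\le c\,2^{-\beta N},
\]
where $c$ and $\beta>0$ do not depend on $N$.
\end{proposition}
\begin{proof}
For a pair as in the statement, write $\xi=x^1-x^2$ and $\delta=\|\sigma^1-\sigma^2\|_\TV$. Let $E_n(t)$ be the supremum of $|\xi_t|+\delta_t/n$ over all such pairs. It is Lipschitz in $t$, and $E_N(0)\le2^{-N-1}$. By gluing, we represent $\Sigma^1$ and $\Sigma^2$ on one probability space by random characteristics that almost surely form such a pair.

Let $4\le n\le N$ and $\lambda\le\lambda_1$. Let $I=[s,s']$ have length at most $\tau=\lambda/n$, and suppose that $E_n\le2^{-n}$ on $I$. We claim that
\begin{equation}\label{step}
E_n(t)\le E_n(s)+c\sqrt\lambda\,2^{-n}\qquad\text{for }t\in I,
\end{equation}
with $c$ independent of $\lambda$.

We first compare the two payoffs. Fix $j$ and $u$, and let $h^1,h^2$ be the weights in \eqref{conv} for the two solutions. Expanding $\exp(i\zeta\cdot\xi)$ gives
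\[
\hat\rho^2_t[h^2]-\hat\rho^1_t[h^1]=\hat\rho^1_t[h^2-h^1]+\sum_{\alpha\ne0}\frac{(i2^{-n}\zeta)^\alpha}{\alpha!}\,\hat\rho^1_t\big[h^2(2^n\xi)^\alpha\big].
\]
We use this identity on $\mathcal A_k$ for $k\le n$, where the Fourier transforms of the kernels agree. By \eqref{L2}, the first term has $L^2$ norm at most $cn2^{-n}$. In the sum, $|2^n\xi|\le1$ and $\int_I2^n|\dot\xi|\de t\le cn\tau\le c$. Hence
\[
\|h^2(2^n\xi)^\alpha\|_I\le c|\alpha|,\qquad|(2^{-n}\zeta)^\alpha|\le2^{|\alpha|}2^{k-n}\quad\text{on }\mathcal A_k .
\]
We apply \eqref{sum} to each of these weights and use $\sum_\alpha|\alpha|2^{|\alpha|}/\alpha!<\infty$. For the frequencies with $k>n$, we apply \eqref{sum} to each solution separately. By \eqref{conv} and Fourier inversion,
\begin{equation}\label{dF}
\sup_u\int_I\|F^1_t(\cdot,u)-F^2_t(\cdot,u)\|_\infty\de t\le c\big(\tau n+\tau^{1/2}n^{3/2}\big)2^{-n}\le c\sqrt\lambda\,n2^{-n}.
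\end{equation}
By \eqref{sum}, the same bound holds for $\sup_u\int_I\mu^1_t(2^{-n},u)\de t$, where $\mu^1$ is the modulus of $F^1$.

Now take any pair as in the statement. Lemma~\ref{rep}(i) and $\sigma^1_t\le c\,\sigma^1_s$ give
\[
\|\dot\sigma^1_t-\dot\sigma^2_t\|_\TV\le c\,\delta_t+c\int_U\big(\mu^1_t(2^{-n},u)+\|F^1_t(\cdot,u)-F^2_t(\cdot,u)\|_\infty\big)\de\sigma^1_s(u).
\]
Thus $\delta_t\le\delta_s+c\sqrt\lambda\,n2^{-n}$ by \eqref{dF}, while $|\xi_t|\le|\xi_s|+c\tau n2^{-n}$. This proves \eqref{step}.

Fix $\lambda$ so that $c\sqrt\lambda\le1/4$ in \eqref{step}. If $E_n(s)\le2^{-n-1}$, then by continuity $E_n\le\frac342^{-n}$ on $[s,s+\lambda/n]\cap[0,T]$. At the end of this interval, $E_{n-1}\le\frac n{n-1}E_n\le2^{-n}$, so we may repeat the argument with $n-1$ in place of $n$.

Let $n_0=\lfloor N\exp(-T/\lambda)\rfloor$. If $n_0\ge4$, then $\sum_{n=n_0}^N\lambda/n\ge T$, so the steps $n=N,\dots,n_0$ cover $[0,T]$. We obtain $|\xi|+\delta\le n_02^{-n_0}\le c2^{-\beta N}$, with $\beta=\frac12\exp(-T/\lambda)$. If $n_0<4$, then $N\le c$ and the assertion is trivial, because velocities are bounded.
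\end{proof}

\subsection{Construction of the solution}
\begin{proof}[Proof of Theorem~\ref{thmB}]
Let $\chi$ be a real Schwartz function with $\hat\chi=1$ on $\{|\zeta|\le2\}$, and set $K^N_j=K_j*2^{Nd}\chi(2^N\cdot)$. These kernels satisfy \eqref{K} uniformly in $N$, and each is Lipschitz. Theorem~\ref{thmA}, with the discrete distance, gives a Lagrangian solution $\Sigma^N$ with flow $\bY^N$, starting from the given $D$-dispersed datum $\bar\Sigma$.

One step of length $\tau$ of the scheme \eqref{scheme} is the composition of two maps,
\[
(x,\sigma)\mapsto(x,\sT_{\tau F(x,\cdot)}\sigma)\qquad\text{and}\qquad(x,\sigma)\mapsto(x+\tau\langle\sigma,e\rangle,\sigma).
\]
Here $F(x,\cdot)$ has the form in \eqref{ref}, with $\theta=0$ and $\|\nu_j\|_\TV\le\|K^N_j\|_\infty$. By Fubini's theorem, the first map sends $\mathscr L^d\otimes\gamma$ to a measure bounded by $\exp(c\tau)\mathscr L^d\otimes\gamma$, and the second preserves $\mathscr L^d\otimes\gamma$. Such bounds pass to weak limits, so $\Sigma^N_t\le D\exp(cT)\mathscr L^d\otimes\gamma$. By \eqref{tilt}, the lower bound on the covariance persists up to a constant factor. Hence all the measures $\Sigma^N_t$ are $D'$-dispersed, with $D'$ independent of $N$ and $t$.

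By Proposition~\ref{stab}, $\bY^N$ converges in $\|\cdot\|$, uniformly on $[0,T]\times C$, to a Borel map $\bY$. The measures $\Sigma_t=\bY(t,\cdot)_\#\bar\Sigma$ are $D'$-dispersed and depend continuously on $t$. The densities in \eqref{conv} converge weakly as measures and are bounded in $L^2$, so they converge weakly in $L^2$. Since $K^N_j\to K_j$ in $L^2$, we get $F^N_t(x,u)\to F_{\Sigma_t}(x,u)$ at every point. These functions are uniformly bounded in $\mathrm C^{0,1/2}$ with respect to $x$. So we can pass to the limit in the position equation and in the formula of Lemma~\ref{rep}(ii), and each $\bY(\cdot,y)$ is a characteristic of $\Sigma$.

Finally, apply Proposition~\ref{stab} with the original kernels. Letting $N\to\infty$ gives the uniqueness of characteristics, so $\Sigma$ is Lagrangian. It also shows that two dispersed Eulerian solutions with the same datum coincide, because their random characteristics, glued along the diagonal, are equal. For \eqref{holder} we may assume $0<\eps<1/4$, and we choose $N$ with $\eps<2^{-N-1}\le2\eps$.
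\end{proof}

\appendix
\section{A positive definite kernel}
Fix an even function $\phi\in\mathrm C^\infty_c(\{|x|<1/2\})$ with $\phi\ge0$ and $\int\phi=1$. For $\ell>0$ and $R>1$, set $\phi_\ell=\ell^{-d}\phi(\cdot/\ell)$ and
\begin{gather*}
\Phi=\ell^2\,\phi_\ell*\phi_\ell,\qquad\Psi=-\Delta\Phi,\qquad g_r(w)=r^d\exp(-r^2|w|^2/2),\\
H=\int_1^Rg_r\de r,\qquad\Theta(\xi,w)=-\nabla\Phi(\xi)\cdot w\,H(w).
\end{gather*}

\begin{lemma}\label{kernel}
\textup{(i)} We have $\hat\Psi\ge0$ everywhere, and $\hat\Psi(\zeta)\ge\cos^21$ for $1\le\ell|\zeta|\le2$.

\textup{(ii)} The function $Q=w\cdot\nabla_\xi\Theta-\Psi g_1+R^{-1}\Psi g_R$ satisfies $\iint Q(z-z')\de\nu(z)\de\nu(z')\ge0$ for every finite signed measure $\nu$ on $\R^{2d}$.

\textup{(iii)} With $c$ depending only on $d$ and $\phi$,
\[
|\Theta|+(|w|+1/R)|\nabla_w\Theta|+\ell|\Psi|g_R\le c\,\ell^{1-d}\,\mathbf 1_{\{|\xi|\le\ell\}}\,(|w|+1/R)^{-d}.
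\]
\end{lemma}
\begin{proof}
We have $\hat\Phi(\zeta)=\ell^2\hat\phi(\ell\zeta)^2\ge0$ and $\hat\Psi=|\zeta|^2\hat\Phi$. Also $\hat\phi\ge\cos1$ on $\{|\zeta|\le2\}$. This gives (i).

Let $\eta$ be the variable dual to $w$. Since $\hat g_r(\eta)=(2\pi)^{d/2}\exp(-|\eta|^2/(2r^2))$,
\[
-(\zeta\cdot\nabla_\eta)^2\hat g_r=\Big(\frac{|\zeta|^2}{r^2}-\frac{(\zeta\cdot\eta)^2}{r^4}\Big)\hat g_r
\ge|\zeta|^2\Big(\frac1{r^2}-\frac{|\eta|^2}{r^4}\Big)\hat g_r=-|\zeta|^2\,\partial_r\frac{\hat g_r}r .
\]
The Fourier transform of $w\cdot\nabla_\xi\Theta$ is $-\hat\Phi(\zeta)(\zeta\cdot\nabla_\eta)^2\hat H(\eta)$. Integrating the inequality over $r\in[1,R]$ shows that it is at least $\hat\Psi(\hat g_1-R^{-1}\hat g_R)$. So $Q$ is a Schwartz function with $\hat Q\ge0$, which gives (ii).

Finally,
\[
H+|w||\nabla H|\le c\int_0^Rr^d\exp(-r^2|w|^2/4)\de r\le c(|w|+1/R)^{-d-1},\qquad g_R\le c(|w|+1/R)^{-d}.
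\]
Together with $|\nabla\Phi|+\ell|\Psi|\le c\,\ell^{1-d}\mathbf 1_{\{|\xi|\le\ell\}}$, this gives (iii).
\end{proof}

\section{Optimality of the assumptions}\label{app:ex}

\subsection{Escape from a rest point}
\begin{lemma}\label{escape}
Let $\omega_1,\omega_2$ be moduli, and let $r_0>0$ satisfy $r_0\omega_2(r_0)\le1$. Let $x,p$ be real $\mathrm C^1$ functions with $x(0)=0$ and $p(0)>0$. Suppose that $\dot x=\omega_1(x)+\tanh p$ and $\dot p\ge\omega_2(x)$ whenever $x\in[0,r_0]$. Then, until $x$ reaches $r_0$,
\[
\int_0^{x(t)}\frac{\de r}{\omega_1(r)+\sqrt{r\omega_2(r)}}\ge\frac t3 .
\]
\end{lemma}
\begin{proof}
Until that time, $x$, $p$, and $\dot x$ are nondecreasing and $\dot x>0$. By concavity of $\omega_2$,
\[
p(t)\dot x(t)\ge\int_0^t\dot p\,\dot x\de s\ge\int_0^{x(t)}\omega_2(r)\de r\ge\tfrac12x(t)\,\omega_2(x(t)).
\]
Since $\dot x\ge\tanh p\ge\frac12\min\{p,1\}$ and $x\omega_2(x)\le1$, we get $2\dot x\ge\sqrt{x\omega_2(x)}$. Add $\dot x\ge\omega_1(x)$ and integrate.
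\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmAsharp}]
It suffices to take $d=1$, since further coordinates can be kept at rest. Let
\[
e(x,u)=\omega_e(x_+)+u,\qquad J(x,u,x',u')=u\min\{1,\omega_J(x_+)\}.
\]
Moduli are subadditive, so \eqref{H} holds with $M=2$ and the discrete distance. For $\sigma(\{u\})\propto\exp(pu)$, equation \eqref{ode} reads
\[
\dot x=\omega_e(x_+)+\tanh p,\qquad\dot p=\min\{1,\omega_J(x_+)\}.
\]
The point $(0,0)$ is at rest. Take solutions starting at $(0,1/n)$, which exist on $[0,T]$ by Peano's theorem and linear growth. Since \eqref{O} fails, Lemma~\ref{escape} bounds their values $x(T)$ below by a positive number independent of $n$. By Ascoli's theorem, a subsequence converges to a nonconstant solution starting at $(0,0)$. The Dirac masses carried by this solution and by the rest point are distinct Eulerian solutions.
\end{proof}

\begin{remark}\label{needdisp}
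Take $d=1$, $U=\{-1,1\}$, $e=u$, and $J=K(x-x')u$. Let $K\in\mathrm C_c^{0,\alpha}(\R)$ be odd, with $K(z)=z^\alpha$ on $[0,1]$ and $1/2\le\alpha<1$, so that \eqref{K} holds. The measure $\frac12(\delta_{(x,p)}+\delta_{(-x,-p)})$ is an Eulerian solution when $\dot x=\tanh p$ and $\dot p=K(2x)/2$. The preceding argument gives two solutions starting from $\delta_{(0,0)}$.
\end{remark}

\subsection{Kernels with less than half a derivative}
\begin{proof}[Proof of Theorem~\ref{thmBsharp}]
In this proof $c$ denotes positive constants. We write $\mathcal J_0$ and $\mathcal J_1$ for the Bessel functions. Thus $\mathcal J_0(s)$ and $\mathcal J_1(s)$ are the means of $\cos(s\nu_1)$ and $\nu_1\sin(s\nu_1)$ over unit vectors $\nu\in\R^2$.

\emph{The kernel.}
Choose a nonzero $\chi\in\mathrm C^\infty_c((1,2))$ with $\chi\ge0$, and let
\[
K(x)=\chi(|x|)\Big(|x|^{-1/2}\sum_{k\ge1}2^{-k\alpha}\cos\big(2^k|x|-\tfrac\pi4\big)-z_0\Big),
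\]
where $z_0\in\R$ is chosen so that $\int K=0$. The series is of Weierstrass type, so $K\in\mathrm C_c^{0,\alpha}$. Denote by $\hat K(s)=\int K(x)\mathcal J_0(s|x|)\de x$ its Fourier transform on $\{|\zeta|=s\}$. We use the classical expansion $\mathcal J_0(s)=\sqrt{2/(\pi s)}\cos(s-\frac\pi4)+O(s^{-3/2})$. Integration by parts gives, uniformly in $k$,
\[
\int\chi(r)\cos\big(2^kr-\tfrac\pi4\big)\cos\big(2^nr-\tfrac\pi4\big)\de r=\tfrac12\mathbf 1_{\{k=n\}}\int\chi\de r+O(2^{-n}).
\]
Hence $\hat K(2^n)=c\,2^{-n(\alpha+1/2)}+O(2^{-3n/2})$. Fix $\alpha'\in(\alpha+\frac12,1)$ so close to $1$ that $\sum_{k\ge0}2^{-k(1-\alpha')}>16$. For $n_0$ large, the numbers $a_n=2^{-n\alpha'}/\hat K(2^n)$, $n\ge n_0$, are positive and have sum at most $1$.

\emph{The game.}
Let $U=\{0,1\}\times\{-1,1\}^2$, $e(i,q)=q$, and $A((i,q),(i',q'))=i\,q_1(1-i')$. For $p\in\R^2$, let $\sigma_{i,p}$ be the strategy on $\{i\}\times\{-1,1\}^2$ with weights proportional to $\exp(p\cdot q)$. Its velocity is $v=(\tanh p_1,\tanh p_2)$, and we call $i$ its type. The maps $\sT_g$ in \eqref{ref} preserve the type and translate $p$. So the law of $\sigma_{i,p}$, with $i$ uniform and $p$ independent of density $c\exp(-|p|)$, is a reference measure.

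Players of type $0$ receive no payoff and move with constant velocity. We take a population of such players, with initial density in $(x,v)$ equal to
\[
c\,\mathbf 1_{\{|x|\le T+3,\ |v|\le1/2\}}\Big(1+\sum_{n\ge n_0}a_n\,\nu_1\sin(2^nx\cdot\nu)\Big),\qquad\nu=v^\perp/|v| .
\]
Its free evolution is a dispersed Eulerian solution $\Sigma$. The quantity $x\cdot\nu$ is conserved, so the spatial density $\rho_t$ does not depend on $t\in[0,T]$ in $\{|x|\le3\}$. For $|r|\le1$ we obtain
\[
G(r)\coloneqq(K*\rho_t)(r,0)=c\sum_{n\ge n_0}2^{-n\alpha'}\mathcal J_1(2^nr),
\]
which is an odd function of $r$.

We have $|\mathcal J_1|\le1$, and $\mathcal J_1(s)\ge s/2-s^3/16\ge s/4$ on $[0,2]$. For small $r>0$, choose $n_1$ with $1<2^{n_1}r\le2$. The terms of the series with $n\le n_1$ have sum at least
\[
\tfrac14\,2^{-n_1\alpha'}\sum_{k=0}^{n_1-n_0}2^{-k(1-\alpha')}\ge4\cdot2^{-n_1\alpha'}.
\]
The remaining terms have sum at most $3\cdot2^{-n_1\alpha'}$ in absolute value. Thus $G(r)\ge cr^{\alpha'}$ on some interval $[0,r_0]$, with $r_0\le1$ and $cr_0^{1+\alpha'}\le1$.

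\emph{The characteristics.}
A characteristic of type $1$ starting from $x=0$ and $p=(\eps,0)$ stays on the first axis and solves $\dot x_1=\tanh p_1$, $\dot p_1=G(x_1)$ while $|x_1|\le1$. Let $t_*=\min\{T,r_0\}$. By Lemma~\ref{escape}, there is $r_*>0$ such that $x_1(t_*)\ge r_*$ for every $\eps>0$. By symmetry, $x_1(t_*)\le-r_*$ for every $\eps<0$. So no selection of characteristics is continuous at $\eps=0$. Letting $\eps\to0^\pm$ along subsequences gives two distinct characteristics with the same initial point.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADMS} S.~Almi, C.~D'Eramo, M.~Morandotti, F.~Solombrino, \emph{Mean-field limits for entropic multi-population dynamical systems}, arXiv:2210.00899.
\bibitem{AMS} S.~Almi, M.~Morandotti, F.~Solombrino, \emph{An alternate Lagrangian scheme for spatially inhomogeneous evolutionary games}, arXiv:2005.07479.
\bibitem{AFMS} L.~Ambrosio, M.~Fornasier, M.~Morandotti, G.~Savar\'e, \emph{Spatially inhomogeneous evolutionary games}, Comm. Pure Appl. Math. 74 (2021). Numbering refers to arXiv:1805.04027.
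\bibitem{AL} D.~Ars\'enio, N.~Lerner, \emph{An energy method for averaging lemmas}, arXiv:2006.16058.
\bibitem{BM} A.~Baldi, M.~Morandotti, \emph{Well-posedness and propagation of chaos for multi-agent models with strategies and diffusive effects}, arXiv:2507.14058.
\bibitem{BFS} M.~Bonafini, M.~Fornasier, B.~Schmitzer, \emph{Data-driven entropic spatially inhomogeneous evolutionary games}, arXiv:2103.05429.
\bibitem{CCHS} J.~A.~Carrillo, Y.-P.~Choi, M.~Hauray, S.~Salem, \emph{Mean-field limit for collective behavior models with sharp sensitivity regions}, J. Eur. Math. Soc. 21 (2019).
\bibitem{CJ} N.~Champagnat, P.-E.~Jabin, \emph{Well-posedness in any dimension for Hamiltonian flows with non BV force terms}, arXiv:0904.1119.
\bibitem{CISS} G.~Crippa, M.~Inversi, C.~Saffirio, G.~Stefani, \emph{Existence and stability of weak solutions of the Vlasov--Poisson system in localized Yudovich spaces}, arXiv:2306.00523.
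\bibitem{DL} R.~J.~DiPerna, P.-L.~Lions, \emph{Global weak solutions of Vlasov--Maxwell systems}, Comm. Pure Appl. Math. 42 (1989).
\bibitem{Dob} R.~L.~Dobrushin, \emph{Vlasov equations}, Funct. Anal. Appl. 13 (1979).
\bibitem{GLPS} F.~Golse, P.-L.~Lions, B.~Perthame, R.~Sentis, \emph{Regularity of the moments of the solution of a transport equation}, J. Funct. Anal. 76 (1988).
\bibitem{HK} D.~Han-Kwan, \emph{$L^1$ averaging lemma for transport equations with Lipschitz force fields}, arXiv:1011.6032.
\bibitem{Iac} M.~Iacobelli, \emph{A new perspective on Wasserstein distances for kinetic problems}, Arch. Ration. Mech. Anal. 244 (2022).
\bibitem{IS} M.~Inversi, G.~Stefani, \emph{Lagrangian stability for a system of non-local continuity equations under Osgood condition}, arXiv:2301.11822.
\bibitem{JLT} P.-E.~Jabin, H.-Y.~Lin, E.~Tadmor, \emph{Commutator method for averaging lemmas}, arXiv:2003.05047.
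\bibitem{JT} I.-J.~Jeong, S.~Tae, \emph{Low regularity Sobolev well-posedness for Vlasov--Poisson}, preprint, 2025.
\bibitem{Miot} E.~Miot, \emph{A uniqueness criterion for unbounded solutions to the Vlasov--Poisson system}, Comm. Math. Phys. 346 (2016).
\bibitem{MS} M.~Morandotti, F.~Solombrino, \emph{Mean-field analysis of multi-population dynamics with label switching}, arXiv:1907.02739.
\bibitem{Ng} Q.-H.~Nguyen, \emph{Local well-posedness for Vlasov--Poisson with $L^{d+}$ initial density and fractional velocity regularity}, arXiv:2607.24400.
\bibitem{OR} J.~Oechssler, F.~Riedel, \emph{Evolutionary dynamics on infinite strategy spaces}, Econom. Theory 17 (2001).
\bibitem{Sz} A.-S.~Sznitman, \emph{Topics in propagation of chaos}, Lecture Notes in Math. 1464, Springer, 1991.
\bibitem{ALF} \emph{Approximate Liouville flow method for mean field}, preprint, arXiv:2612.40996.
\end{thebibliography}

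\end{document}
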